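# Exact Risk of Optimal Data Selection for Kernel Methods in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods with a dot-product kernel on $\mathbb S^{d-1}$ need about $d^\ell$ random examples to fit the degree-$\ell$ part of a target. The known proofs of this *polynomial approximation barrier* require the inputs to be independent of the target. We determine what happens when $n$ examples are instead selected from a pool of $N$, by an arbitrary rule with full knowledge of the target.

The barrier persists for $n\ll(d/\log N)^\ell$, so no polynomial pool changes its exponent. We then find the exact gain from selection. Let $D$ be the dimension of the degree-$\ell$ spherical harmonics and let $L=\log(N/n)$. For $nL\ll D$, the optimal risk is asymptotically the value of an explicit convex design problem, and it is attained by thresholding a single polynomial score. For a single-index harmonic, this value is $(1+4n(L/2d)^\ell)^{-1}$. For $nL/D\to\alpha$, an *exponential phase* appears, in which the optimal risk for a random target converges to $e^{-2\alpha}$. The main technical step is a lower bound for sparse combinations of polynomial features that remains valid beyond the restricted isometry range.

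## 1 Introduction

We study how well a function $f:\mathbb S^{d-1}\to\mathbb R$ can be fitted by a kernel method that retains only $n$ points from a pool $x_1,\dots,x_N$ of independent uniform inputs. Kernel ridge regression, support vector machines and kernel gradient descent on a retained set $I$ all return a function in the span of $\{k(x_i,\cdot)\}_{i\in I}$. So does Nyström regression with centers $I$. The best performance available to such methods is therefore

$$
\mathcal E_{n,N}(f)=\min_{|I|\le n}\ \min_{c\in\mathbb R^I}\Big\|f-\sum_{i\in I}c_ik(x_i,\cdot)\Big\|_{L^2}^2,
\qquad \mathcal R_{n,N}(f)=\mathbb E\,\mathcal E_{n,N}(f). \tag{1}
$$

The case $N=n$ is well understood. If $k$ is a dot-product kernel and $n\le d^{\ell-\delta}$, no function in the span captures a positive fraction of the components of $f$ of degree at least $\ell$ [9, 16]. This is a standard way of separating kernel methods from feature learning.

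Work on data pruning suggests that a good choice of examples can change a scaling law, and can even turn a power law into an exponential one [20]. Selection also makes the span in (1) depend on the target, which is what the proofs of the barrier exclude. This leaves the following question open:

*Can data selection break the polynomial approximation barrier, and what risk does the best selection achieve?*

### 1.1 Our Contribution

Fix $\ell\ge2$. Let $D\sim d^\ell/\ell!$ be the dimension of the degree-$\ell$ harmonics, and let $L=\log(N/n)$.

**The barrier survives selection.** For every target with $\|f\|\le 1$, with high probability,

$$
\mathcal E_{n,N}(f)\ge\|f_{\ge\ell}\|^2-Cn(\log N)^\ell/D .
$$

A pool of size $\exp(d^{a})$ therefore lowers the exponent from $\ell$ to at best $\ell(1-a)$. We show that this is attained for all $0<a<1/\ell$.

**The exact risk.** For $nL=o(D)$ and pools ranging from polynomial size to $\exp(d^{o(1)})$, we determine $\mathcal R_{n,N}(f)$ up to $o(1)$ for every target. The formula has two consequences.

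- *One score suffices.* Searching over all $\binom Nn$ subsets does asymptotically no better than keeping the points where one polynomial is largest in absolute value, together with a vanishing fraction of random points.
- *The gain depends on product structure.* For each $m\in\{1,\dots,\ell\}$, there are products of $m$ factors that are fitted at $n\asymp D/L^m$ and no earlier.

**An exponential phase.** If $nL/D\to\alpha$, the degree-$\ell$ error of every target can be reduced by a factor $e^{-c\alpha}$. For a random target, the optimal factor is exactly $e^{-2\alpha}$.

**Remark 1 (Scope).** The lower bounds allow arbitrary selection rules, weights and labels, with no bound on the coefficients. The upper bounds use knowledge of $f$ to choose both the points and the coefficients. They correspond to optimally chosen Nyström centers, or to kernel interpolation on the retained points with reassigned labels. We do not claim that ridge regression on the original labels attains the same constants.

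**Technical innovations.** Degree-$\ell$ features have heavy tails, and the restricted isometry argument stops at sparsity $D/(\log N)^\ell$. Selection starts to help at this same scale. To go further, we split a sparse combination of features into a part of small metric entropy and a part that is sub-Gaussian over a long range. A random-sign identity then shows that the second part retains the full energy of the small coefficients. This works up to sparsity $D/\log N$.

### 1.2 Related Work

**Limits of kernel methods.** The barrier is due to Ghorbani, Mei, Misiakiewicz and Montanari [9] and was extended in [5, 16]. The transition at $n\asymp d^\ell$ is computed in [17]. In these works the inputs do not depend on the target. Long, Peng and Wu [15] bound the distance from a fixed target to the span of $n$ arbitrary kernel sections, with dimension-dependent constants. As in [9, 15], we expand this distance in spherical harmonics. Our bounds allow target-dependent centers from a pool and are sharp as $d\to\infty$.

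**Theory of data selection.** Sorscher et al. [20] analyze margin-based pruning for the perceptron by the replica method. Ayed and Hayou [3] prove limitations of score-based pruning. Kolossov, Montanari and Tandon [13] derive asymptotics for score-based selection in low-dimensional and proportional regimes. We treat the polynomial regime and optimize over all subsets.

**Design and coding.** Our variational problem is a regularized optimal design problem with a bounded density [6]. The role of Chebyshev polynomials in such problems goes back to Kiefer and Wolfowitz [12]. The function $e^{-2\alpha}$ is the Gaussian distortion–rate function, and our multi-round rule adapts the successive approximation used for sparse regression codes with Gaussian dictionaries [22].

**Polynomials of random vectors.** Lemma 4 is a version of known restricted isometry bounds for independent heavy-tailed columns [1, 7, 10], and its proof follows [10]. We also use Latała's moment estimates [2, 14] and integration by parts in the style of [18, 19]. Splitting off a structured part is the idea behind weak regularity lemmas [8] and the decomposition of Gaussian polynomials in [4]. The new ingredient is Proposition 1.

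### 1.3 Notations

Let $\sigma$ be the uniform distribution on $\mathbb S^{d-1}$, with $d\ge3$. We write $\|\cdot\|_q$ for the $L^q(\sigma)$ norm, $\|\cdot\|=\|\cdot\|_2$, and $|a|$ for the Euclidean norm. Integrals are taken against $\sigma$.

Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on fixed parameters such as $\ell,c_0,\gamma$. Limits are taken as $d\to\infty$, and "with high probability" means with probability tending to one. The kernel and the target may depend on $d$. Throughout,

$$
\theta=n/N,\qquad L=\log(1/\theta),\qquad \Lambda=\log N .
$$

## 2 Preliminaries

**Spherical harmonics.** Let $\mathcal Y_j$ be the space of harmonics of degree $j$, with dimension $D_j$, and put $D=D_\ell$. The sequence $D_j$ is increasing, and $D_j\sim d^j/j!$ for fixed $j$. We write $f_j=P_jf$ for the projection onto $\mathcal Y_j$. Subscripts such as $\le\ell$ denote sums over the indicated degrees. The reproducing kernel $Z_j$ of $\mathcal Y_j$ satisfies $Z_j(x,x)=D_j$.

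**Assumption 1.** The kernel is $k=\sum_j\lambda_jZ_j$, with $\lambda_j\ge0$, $\sum_j\lambda_jD_j\le1$, and $\lambda_jD_j\ge c_0>0$ for all $j\le\ell$. The target is independent of the pool and satisfies $\|f\|\le1$.

This assumption is in force throughout. It covers $k(x,x')=\sum_jb_j\langle x,x'\rangle^j$ for fixed $b_j\ge0$ with $\sum_j b_j\le1$ and $b_0,\dots,b_\ell>0$. Gaussian and Laplace kernels are examples.

**Tensor norms.** Each $w\in\mathcal Y_j$ can be written as $w(x)=c_{j,d}\langle T_w,x^{\otimes j}\rangle$, where $T_w$ is symmetric and traceless and $\|T_w\|_F=\|w\|$. Here $c_{j,d}^2=\mathbb E|G|^{2j}/j!$ for $G\sim\mathcal N(0,I_d)$. For a partition $\mathcal J$ of $\{1,\dots,j\}$, let

$$
\|T\|_{\mathcal J}=\sup\Big\{\big\langle T,\textstyle\bigotimes_{B\in\mathcal J}A_B\big\rangle:\ A_B\in(\mathbb R^d)^{\otimes B},\ \|A_B\|_F\le1\Big\}.
$$

For $w\in\mathcal Y_\ell$, let $\|w\|_{\rm op}$ be the largest operator norm of $T_w$ viewed as a $d^j\times d^{\ell-j}$ matrix, over $1\le j<\ell$. Then $\|T_w\|_{\mathcal J}\le\|w\|_{\rm op}\le\|w\|$ whenever $|\mathcal J|\ge2$. The dual of $\|\cdot\|_{\rm op}$ on $\mathcal Y_\ell$ is denoted by $\|\cdot\|_*$.

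## 3 The Tail Energy and the Design Value

Keeping a fraction $\theta$ of a large pool can produce any input density bounded by $1/\theta$. This motivates the following quantities.

**Definition 1.** A probability density $\pi$ with respect to $\sigma$ is *admissible* if $\pi\le1/\theta$. The *tail energy* of a function $u$ is

$$
S_\theta(u)=\sup_{\pi\text{ admissible}}\int u^2\pi .
$$

For $h\in\mathcal Y_\ell$ and $t>0$, the *design value* is

$$
V_{t,\theta}(h)=\max_{u\in\mathcal Y_{\le\ell}}\Big\{2\langle h,u\rangle-\|u_\ell\|^2-tS_\theta(u)\Big\}. \tag{2}
$$

Thus $S_\theta(u)$ is the mean of $u^2$ over its top $\theta$-fraction. Only the degree-$\ell$ part of $u$ appears in the second term of (2). The lower-degree part acts as a Lagrange multiplier: the kernel amplifies low degrees, so the retained points must cancel them.

**Lemma 1.** Let $h\ne0$ and $\theta\in(0,1)$. Problem (2) has a maximizer $u$, and $S_\theta(u)$ is attained at $\pi=\theta^{-1}\mathbf 1\{u^2>y\}$, where $y$ is the $(1-\theta)$-quantile of $u^2$. Moreover,

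$$
h-u_\ell=tP_{\le\ell}(u\pi),\qquad V_{t,\theta}(h)=\|u_\ell\|^2+tS_\theta(u)\le\|h\|^2, \tag{3}
$$

and $t\mapsto tV_{t,\theta}(h)$ is nondecreasing.

The tail energy is governed by the tensor norms.

**Lemma 2.** If $C\le L\le d$, then for all $w\in\mathcal Y_\ell$,

$$
\min_{v\in\mathcal Y_{<\ell}}S_\theta(w+v)\asymp\sum_{\mathcal J}L^{|\mathcal J|}\|T_w\|_{\mathcal J}^2 .
$$

In particular, $V_{t,\theta}(h)\le\|h\|^2/(1+ctL)$.

Both lemmas are proved in Appendix E.

## 4 Main Results

### 4.1 Lower Bounds

We begin with a non-asymptotic bound.

**Theorem 1 (The barrier under selection).** Let $N\ge d$. With probability at least $1-C/N$,

$$
\mathcal E_{n,N}(f)\ge\|f_{\ge\ell}\|^2-C\,\frac{n(\log N)^\ell}{D}.
$$

### 4.2 The Exact Risk

**Assumption 2.** For some fixed $\gamma>0$, we have $d^{\ell-1+\gamma}\le n\le D$ and $N\ge d^{\ell+\gamma}$.

Under this assumption, $L\asymp\Lambda$.

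**Theorem 2 (Risk of optimal selection).** Suppose that Assumption 2 holds.

1. If $\log N\le d^{1/\ell}$, then
$$\mathcal R_{n,N}(f)\le\|f_{>\ell}\|^2+V_{n/D,\theta}(f_\ell)+o(1).$$
2. If $\log N=d^{o(1)}$, then
$$\mathcal R_{n,N}(f)\ge\|f_{>\ell}\|^2+V_{n/D,\theta}(f_\ell)-C\sqrt{nL/D}-o(1).$$

The two bounds agree up to $o(1)$ when $nL=o(D)$. The rule behind the upper bound keeps the points with $u(x)^2>y$, where $u$ and $y$ come from Lemma 1. It gives them coefficients proportional to $u(x)$, and spends an arbitrarily small fraction of the budget on random points that fit the degrees below $\ell$.

### 4.3 The Effect of Target Structure

For a single-index target, the design problem has an explicit asymptotic solution.

**Corollary 1 (Single-index targets).** Let $f\in\mathcal Y_\ell$ have unit norm and depend only on $\langle e,x\rangle$ for a unit vector $e$. Under Assumption 2, if $\log N=d^{o(1)}$, then

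$$
\mathcal R_{n,N}(f)=\frac1{1+4n\,(L/2d)^\ell}+o(1).
$$

If instead $N=\lceil\exp(d^a)\rceil$ with $0<a<1/\ell$, the risk tends to $1$ for $n\ll d^{\ell(1-a)}$ and to $0$ for $n\gg d^{\ell(1-a)}$.

**Remark 2 (Which examples are kept).** The proof shows that the optimal score is asymptotically a Chebyshev polynomial. In the variable $s=\langle e,x\rangle\sqrt{d/(2L)}$, the retained points cluster at the nodes $\cos(i\pi/\ell)$, $0\le i\le\ell$. For $\ell=2$, half of them lie near $s=\pm1$ and half near $s=0$. The optimal rule therefore differs from keeping the largest labels.

Every intermediate power of the logarithm also occurs.

**Corollary 2 (Product targets).** Fix $1\le m\le\ell$. Let $q$ be a sum of $\lfloor(d-\ell)/\ell\rfloor$ multilinear monomials of degree $\ell-m+1$ on disjoint sets of coordinates, none among the first $m-1$. Let $f$ be the product of $q$ with the first $m-1$ coordinates, normalized so that $\|f\|=1$. Under Assumption 2 with $\log N=d^{o(1)}$, the risk tends to $1$ if $nL^m/D\to0$ and to $0$ if $nL^m/D\to\infty$.

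## 5 The Exponential Phase

The choice of subset carries about $nL$ nats of information. When this is comparable to $D$, later points can be selected to cancel the sampling fluctuations of earlier ones. The risk then decays exponentially in $nL/D$.

**Theorem 3.** Suppose that Assumption 2 holds, $\log N=d^{o(1)}$, and $nL/D\to\alpha\in(0,\infty)$.

1. There is a constant $c=c(\ell)>0$ such that, for every target,
$$\mathcal R_{n,N}(f)\le\|f_{>\ell}\|^2+e^{-c\alpha}\|f_\ell\|^2+o(1).$$
2. If $f$ is uniform on the unit sphere of $\mathcal Y_\ell$, then $\mathcal E_{n,N}(f)\to e^{-2\alpha}$ in probability.

The proof of the second statement shows that $K$ rounds of selection, each scored by the current residual, attain $(1+2\alpha/K)^{-K}$.

For example, take a pool of size $d^{p}$ with $p>\ell$. The number of retained points needed to fit a random degree-$\ell$ target with risk $r\in(0,1)$ is

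$$
n=(1+o(1))\,\frac{d^\ell\log(1/r)}{2\,\ell!\,(p-\ell)\log d}.
$$

Exponential scaling does occur, but only within each step of the polynomial staircase. The positions of the steps move by logarithmic factors.

## 6 Conclusion and Discussion

Selection from a polynomial pool cannot break the polynomial approximation barrier, even when the target is known. It saves a factor between $\log d$ and $(\log d)^\ell$, depending on the product structure of the target. Saving a power of $d$ requires a stretched-exponential pool, and for single-index targets such a pool suffices.

Three questions remain. We do not know whether the first part of Theorem 3 holds with $c=2$ for all targets. We have not shown that Theorem 1 is tight for pools larger than $\exp(d^{1/\ell})$. Finally, the exact constants for ridge regression with unmodified labels are open, although our lower bounds apply to it.

# Appendix

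## A Mathematical Preliminaries

### A.1 Moments of Polynomials

**Theorem A** ([14]; [2, Theorem 1.3]). For a symmetric traceless tensor $T$ of order $j$, a standard Gaussian vector $G$ and $q\ge2$,

$$
\big(\mathbb E|\langle T,G^{\otimes j}\rangle|^q\big)^{1/q}\asymp_j\sum_{\mathcal J}q^{|\mathcal J|/2}\|T\|_{\mathcal J}.
$$

The variables $|G|$ and $G/|G|$ are independent. The $L^q$ norm of $|G|^j$ is at least its $L^2$ norm, and the two are comparable for $q\le d$. Hence, for $w\in\mathcal Y_j$ with $j$ fixed,

$$
\|w\|_q\lesssim\sum_{\mathcal J}q^{|\mathcal J|/2}\|T_w\|_{\mathcal J},\qquad\text{with }\asymp\text{ if }q\le d. \tag{4}
$$

In particular,

$$
\|u\|_q\lesssim q^{j/2}\|u\|\quad(u\in\mathcal Y_{\le j}),\qquad
\|w\|_q\lesssim\sqrt q\,\|w\|+q^{\ell/2}\|w\|_{\rm op}\quad(w\in\mathcal Y_\ell). \tag{5}
$$

We convert these into tail bounds through $\sigma(|u|>e\|u\|_q)\le e^{-q}$. For admissible $\pi$ and $L\ge2$, Jensen's inequality gives

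$$
\Big(\int u^2\pi\Big)^{1/2}\le\Big(\int|u|^L\pi\Big)^{1/L}\le e\|u\|_L. \tag{6}
$$

### A.2 Useful Inequalities

**Matrix Chernoff bounds** [21]. Let $X$ be a sum of independent positive semidefinite $p\times p$ matrices of norm at most $R$, with $p\ge2$. Then $\|X\|\lesssim\|\mathbb EX\|+R\log p$, both in expectation and with probability at least $1-1/p$. Also $\lambda_{\min}(X)\ge\lambda_{\min}(\mathbb EX)/2$, except with probability at most $p\exp(-\lambda_{\min}(\mathbb EX)/(8R))$.

**Sudakov's inequality** [23]. A subset $Q$ of a Euclidean space has a $\delta$-net of log-cardinality at most $C\delta^{-2}(\mathbb E\sup_{s\in Q}\langle G,s\rangle)^2$, where $G$ is standard Gaussian in that space.

**Lemma 3.** Let $\xi$ be a centered random element of $\mathcal Y_\ell$ such that $\langle\xi,w\rangle$ is sub-Gaussian with parameter $\varsigma$ for every unit $w$. Then $\mathbb E\|\xi\|_{\rm op}\lesssim\varsigma\,d^{(\ell-1)/2}$.

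*Proof.* Take $1/4$-nets of the unit spheres of $\mathbb R^{d^j}$ and $\mathbb R^{d^{\ell-j}}$ for each $1\le j<\ell$. Then $\|\xi\|_{\rm op}$ is at most twice a maximum of $\exp(Cd^{\ell-1})$ linear functionals of norm at most one. The sub-Gaussian maximal inequality finishes the proof. ∎

### A.3 The Harmonic Expansion of a Predictor

Put $r_j=\lambda_j/\lambda_\ell$ and $J=2\ell+1$. Assumption 1 gives $\lambda_j\le1/D_j$, and therefore $\sum_{j>m}\lambda_j^2D_j\le1/D_{m+1}$. It follows that

$$
r_j\gtrsim d\ \ (j<\ell),\qquad r_j\lesssim d^{\ell-j}\ \ (\ell<j\le J),\qquad
\sum_{j>\ell}r_j^2D_j\lesssim \frac Dd,\qquad \sum_{j>J}r_j^2D_j\lesssim d^{-2}. \tag{7}
$$

We parametrize predictors by $a\in\mathbb R^N$:

$$
\hat f=\frac1{\lambda_\ell\sqrt D}\sum_ia_ik(x_i,\cdot)=\sum_jr_j\nu_j,\qquad
\nu_j=\frac1{\sqrt D}\sum_ia_iZ_j(x_i,\cdot).
$$

The features $\psi_i=Z_\ell(x_i,\cdot)/\sqrt D$ have unit norm, and $\langle w,\psi_i\rangle=w(x_i)/\sqrt D$ for $w\in\mathcal Y_\ell$. We write $\Psi a=\sum_ia_i\psi_i$, so that $\hat f_\ell=\nu_\ell=\Psi a$.

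Let $F=\sum_{j>\ell}r_jf_j$, so that $\langle f_{>\ell},\hat f\rangle=D^{-1/2}\sum_ia_iF(x_i)$. By Cauchy–Schwarz and (7), the degrees above $J$ contribute $O(1/d)$ to $F$ at every point. For $\ell<j\le J$, (5) gives $\max_i|f_j(x_i)|\lesssim\Lambda^{j/2}$ with probability at least $1-1/N$. Thus, if $1\le\Lambda\lesssim d$, then with probability at least $1-C/N$,

$$
|\langle f_{>\ell},\hat f\rangle|\lesssim|a|\sqrt{n/D}\;\Lambda^{(\ell+1)/2}/d
\qquad\text{for all $n$-sparse }a. \tag{8}
$$

## B Sparse Combinations of Harmonic Features

### B.1 The Restricted Isometry Range

**Lemma 4.** Let $N\ge d$ and $\delta_m=\sqrt{m\Lambda^\ell/D}$. With probability at least $1-1/N$, for all $1\le m\le D$,

$$
\Delta_m:=\sup\big\{\big|\|\Psi a\|^2-1\big|:\ |a|=1,\ a\text{ is $m$-sparse}\big\}\lesssim\delta_m+\delta_m^2 .
$$

*Proof.* Call an index $i$ *exceptional* for $a$ if

$$
|\langle\Psi a,\psi_i\rangle|>C_1\Lambda^{\ell/2}D^{-1/2}(1+\|\Psi a\|).
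$$

Call a partition $(I,I^c)$ of the pool *good* if, for all $m\le D$, every $m$-sparse $a$ with $|a|\le1$ supported on one side has at most $m/2$ exceptional indices on the other side.

Fix a partition and a side. Taking a $1/D$-net on each support of size at most $m$ gives at most $N^{Cm}$ vectors. Rounding $a$ to this net moves $\Psi a$ by at most $D^{-1/2}$.

Fix a net vector and condition on the points on its side. By (5), for any fixed $B>1$, the indices on the other side independently satisfy $|\langle\Psi a,\psi_i\rangle|>C_B\Lambda^{\ell/2}D^{-1/2}\|\Psi a\|$ with probability at most $N^{-B}$ each. More than $m/2$ of them do so with probability at most $N^{(1-B)m/2}$.

Choosing $B$ and then $C_1$ large, a union bound shows that the partition is good except with probability $1/(DN)$. By Markov's inequality, with probability at least $1-1/N$, all but a $1/D$ fraction of the partitions are good.

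Now fix $m$ and a good partition. For $p\le m$, let $B_p$ be the supremum of $|\langle\Psi a,\Psi b\rangle|$ over $p$-sparse $a,b$ in the unit ball, supported on $I$ and $I^c$ respectively. Delete the coordinates of $b$ that are not exceptional for $a$. Then delete the coordinates of $a$ that are not exceptional for the reduced $b$. Each deletion changes the inner product by $O(\delta_p\sqrt{1+\Delta_m})$, so

$$
B_p\le B_{\lfloor p/2\rfloor}+C\delta_p\sqrt{1+\Delta_m},\qquad B_0=0.
$$

Summing the geometric series gives $B_m\lesssim\delta_m\sqrt{1+\Delta_m}$. For an arbitrary partition, $B_m\le m$.

For a uniformly random $I$, we have $\|\Psi a\|^2-|a|^2=4\,\mathbb E_I\langle\Psi a_I,\Psi a_{I^c}\rangle$. Hence $\Delta_m\lesssim\delta_m\sqrt{1+\Delta_m}+m/D$, which implies the claim. ∎

### B.2 Beyond Restricted Isometry

In this subsection, assume that $N\ge d$, $\Lambda=d^{o(1)}$ and $d^{\ell-o(1)}\le n\le D/\Lambda$. Fix a deterministic subspace $W\subset\mathcal Y_\ell$ of dimension at most two, and set

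$$
\varepsilon=\sqrt{n\Lambda/D},\qquad\kappa=\frac1{40\ell},\qquad\rho=\frac{d^\kappa}{\sqrt D}.
$$

We work on the event of Lemma 4. On this event, $\|\Psi a\|\le A|a|$ for all $n$-sparse $a$, with $A=C\Lambda^{\ell/2}$. Both $A$ and $1/\varepsilon$ are $d^{o(1)}$.

The *flat part* of a vector $a$ is obtained by zeroing the entries with $|a_i|>\rho|a|$. At most $Dd^{-2\kappa}$ entries are zeroed.

**Proposition 1.** With high probability, every $n$-sparse $a$, with flat part $b$, satisfies

$$
\operatorname{dist}(\Psi a,W)\ge(1-C\varepsilon)|b|-d^{-\kappa/10}|a| .
$$

The proof uses the following estimate for disjoint supports. Let

$$
\mathcal S=\{v+s:\ v\in W,\ \|v\|\le d,\ \|s\|_*\le d^{1/4}\}.
$$

**Lemma 5.** With high probability, the following holds. Let $a,b$ be $n$-sparse with disjoint supports, $|a|\le2$, and $\max_i|b_i|\le\rho$. Let $w=\Psi a-s$ with $s\in\mathcal S$. Then

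$$
|\langle w,\Psi b\rangle|\lesssim\varepsilon\big(\|w\|+d^{1/20}\|w\|_{\rm op}+d^{-1/20}\big)\big(|b|+Ad^{-\kappa}\big).
$$

*Proof.* **Discretization.** By Lemma 3 and Sudakov's inequality, $\mathcal S$ has a deterministic $d^{-1/10}$-net of log-cardinality $O(d^{\ell-3/10})=o(n)$. Round $s$ to this net, and round $a$ to a $1/D$-net on its support. This gives $w'$ with $\|w-w'\|\le2d^{-1/10}$. Including the choice of the support $B$ of $b$, there are at most $\exp(Cn\Lambda)$ configurations.

**A truncated Chernoff bound.** Fix a configuration and condition on the points outside $B$. This fixes $w'$, which we may assume is nonzero. Put

$$
H=\|w'\|+d^{1/20}\|w'\|_{\rm op},\qquad T=d^{4\kappa}.
$$

Since $T^{\ell/2}=d^{1/20}$, (5) gives $\|w'\|_q\lesssim H\sqrt q$ for $2\le q\le T$. For a suitable $C_2$, the independent variables

$$
Y_i=\min\{w'(x_i)^2/(C_2H)^2,\ T\},\qquad i\in B,
$$

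therefore satisfy $\mathbb P(Y_i>y)\le e^{-y}$ for all $y\ge2$. Thus $\mathbb Ee^{Y_i/2}\le C$. Chernoff's inequality and a union bound show that, with high probability, $\sum_{i\in B}Y_i\lesssim n\Lambda$ for all configurations.

**Small and large values.** By Cauchy–Schwarz, the indices with $Y_i<T$ contribute $O(\varepsilon H|b|)$ to $\langle w',\Psi b\rangle$. There are $O(n\Lambda/T)$ remaining indices. The restriction of $b$ to them has norm $O(\rho\sqrt{n\Lambda/T})=O(\varepsilon d^{-\kappa})$, so they contribute $O(\varepsilon HAd^{-\kappa})$.

Finally, $H\le\|w\|+d^{1/20}\|w\|_{\rm op}+4d^{-1/20}$, and for large $d$,

$$
|\langle w-w',\Psi b\rangle|\le2Ad^{-1/10}|b|\le\varepsilon d^{-1/20}|b|. \qquad ∎
$$

*Proof of Proposition 1.* We may assume $|a|=1$.

**Removing the structured parts.** Let $z$ be the metric projection of $g\in\mathcal Y_\ell$ onto $\{\|\cdot\|_{\rm op}\le\eta\}$, and let $s=g-z$. The variational inequality for projections gives $\langle s,z\rangle\ge\eta\|s\|_*\ge0$. Expanding $\|g\|^2$ then gives $\|z\|\le\|g\|$ and $\|s\|_*\le\|g\|^2/\eta$.

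Let $v$ be the projection of $\Psi a$ onto $W$. Apply this decomposition at two different levels:

$$
\Psi a-v=z_1+s_1\quad(\eta=d^{-1/5}),\qquad \Psi b=z_2+s_2\quad(\eta=d^{-1/10}).
$$

For large $d$, both $v+s_1$ and $s_2$ lie in $\mathcal S$. Also $\|z_1\|,\|z_2\|\le A$, and

$$
\|z_1\|\le\operatorname{dist}(\Psi a,W),\qquad
\langle z_2,s_2\rangle\ge0,\qquad
|\langle z_1,s_2\rangle|\le A^2d^{-1/10}. \tag{9}
$$

**A random-sign identity.** Let $\zeta_i$ be independent uniform signs, and put $\xi=\sum_i\zeta_ib_i\psi_i$. Let $b^+$ be the restriction of $b$ to $\{i:\zeta_i=1\}$. For $z\in\{z_1,z_2\}$,

$$
\langle z,\Psi b\rangle-|b|^2=\mathbb E_\zeta\langle z-\xi,\Psi b+\xi\rangle=2\,\mathbb E_\zeta\langle z-\xi,\Psi b^+\rangle .
$$

With $\zeta b$ denoting the entrywise product,

$$
z_1-\xi=\Psi(a-\zeta b)-(v+s_1),\qquad z_2-\xi=\Psi(b-\zeta b)-s_2 .
$$

Both coefficient vectors have norm at most $2$ and vanish on the support of $b^+$. Lemma 5 therefore applies for every choice of signs.

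We have $\mathbb E_\zeta\|\xi\|\le|b|$. For unit $w$, we also have $\sum_ib_i^2\langle w,\psi_i\rangle^2\le\rho^2A^2$, so Lemma 3 gives $\mathbb E_\zeta\|\xi\|_{\rm op}\lesssim Ad^{\kappa-1/2}$. Consequently, with $\varepsilon'=C\varepsilon$ and $d$ large,

$$
\big|\langle z,\Psi b\rangle-|b|^2\big|\le\varepsilon'(\|z\|+|b|)|b|+d^{-\kappa/2},\qquad z\in\{z_1,z_2\}. \tag{10}
$$

**Conclusion.** By (9), $\|z_2\|^2\le\langle z_2,\Psi b\rangle$. Thus (10) yields

$$
\big(\|z_2\|-(1+\varepsilon')|b|\big)\big(\|z_2\|+|b|\big)\le d^{-\kappa/2},
$$

and hence $\|z_2\|\le(1+\varepsilon')|b|+d^{-\kappa/4}$.

By (9) again, $\langle z_1,\Psi b\rangle\le\|z_1\|\|z_2\|+A^2d^{-1/10}$. Combining this with (10) for $z_1$ gives

$$
(1-\varepsilon')|b|^2\le(1+2\varepsilon')\|z_1\|\,|b|+d^{-\kappa/5}.
$$

If $|b|\le d^{-\kappa/10}$, the proposition is trivial. Otherwise, dividing by $|b|$ gives $\|z_1\|\ge(1-3\varepsilon')|b|-d^{-\kappa/10}$, and (9) completes the proof. ∎

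## C Construction of the Selection Rules

In this appendix, Assumption 2 holds and $\Lambda\le d^{1/\ell}$. Fix $\delta\in(0,1/4)$ and a number of rounds $K$. Reserve $n_0=\lceil\delta n\rceil$ pool points as *anchors*. From the remaining points, form $K$ disjoint batches of size $M=\lfloor(1-2\delta)N/K\rfloor$. Put

$$
t=\frac{M\theta}D=(1-2\delta+o(1))\frac n{KD}\le1 .
$$

### C.1 One Round

A round is specified by an admissible density $\pi$ and a function $g$, both of which may depend on earlier rounds. It keeps each point $x_i$ of its batch independently with probability $\theta\pi(x_i)$, with coefficient $a_i=g(x_i)/\sqrt D$.

Given the past, the number of points kept is $\mathrm{Bin}(M,\theta)$. With high probability, the anchors and all rounds together therefore use at most $n$ points.

Let $Q=t\int g^2\pi$. Given the past, the harmonics contributed by the round satisfy

$$
\mathbb E\nu_j=tP_j(g\pi),\qquad
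\mathbb E\|\nu_j-\mathbb E\nu_j\|^2\le\frac{D_j}DQ,\qquad
\sum_{j>\ell}r_j^2\,\mathbb E\|\nu_j\|^2\lesssim d^{-1/2}Q. \tag{11}
$$

The first two statements follow from independence. For the third, (5) and (6) give $\|P_j(g\pi)\|^2\lesssim L^j\int g^2\pi$ when $j\le J$. For every $j$, we have $\|P_j(g\pi)\|^2\le D_j\int g^2\pi$. By (7), the sum is $O\big(Q(1/d+L^{\ell+1}/d^2)\big)$, and $L^{\ell+1}\le d^{3/2}$.

### C.2 Correcting the Low Degrees

**Lemma 6.** With high probability over the anchors, the following holds. For any predictor with harmonics $(\nu_j)$, one can add a combination of anchor sections to obtain $\hat f$ with

$$
\|f-\hat f\|\le\big(\|f_{>\ell}\|^2+\|f_\ell-\nu_\ell\|^2\big)^{1/2}
+\Big(\sum_{j>\ell}r_j^2\|\nu_j\|^2\Big)^{1/2}
+C\sqrt{\frac{D\log d}{n_0}}\Big(\|\nu_{<\ell}\|+\frac1d\Big). \tag{12}
$$

*Proof.* Let $v=\sum_{j<\ell}f_j/r_j-\nu_{<\ell}$. By (7), $\|v\|\lesssim\|\nu_{<\ell}\|+1/d$.

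Since $n_0\gg d^{\ell-1}\log d$, the lower matrix Chernoff bound shows that the anchor features $Z_{<\ell}(x_i,\cdot)$ have frame operator at least $n_0/2$. Hence there are weights $\omega_i$ with $\sum_i\omega_iZ_{<\ell}(x_i,\cdot)=v$ and $|\omega|^2\le2\|v\|^2/n_0$. Adding $\lambda_\ell^{-1}\sum_i\omega_ik(x_i,\cdot)$ makes all degrees below $\ell$ exact.

For $\ell\le j\le J$, the upper matrix Chernoff bound gives $\|\sum_i\omega_iZ_j(x_i,\cdot)\|^2\lesssim D_j\log d\,|\omega|^2$. For $j>J$, this quantity is at most $n_0D_j|\omega|^2$. By (7), the added function has squared norm $O(D\log d\,|\omega|^2)$ in degrees at least $\ell$. The triangle inequality gives (12). ∎

### C.3 A Round for Unstructured Residuals

**Lemma 7.** Suppose that $\Lambda=d^{o(1)}$. Let $h\in\mathcal Y_\ell$ satisfy $\|h\|=1$ and $\|h\|_{\rm op}\le d^{-1/4}$. There is a round with $Q\le1$ such that, uniformly in $h$,

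$$
\mathbb E\|h-\nu_\ell\|^2\le\frac1{1+2(1-\delta)^2tL}+o(1),
$$

$$
\mathbb E\|h-\nu_\ell\|_{\rm op}+\mathbb E\|\nu_{<\ell}\|\le d^{o(1)}\big(\|h\|_{\rm op}+d^{-1/2}\big).
$$

*Proof.* **Integration by parts.** For unit $w\in\mathcal Y_j$ with $1\le j\le\ell$, define

$$
\Gamma_w=\frac{\langle\nabla_{\mathbb S}h,\nabla_{\mathbb S}w\rangle}{j(j+d-2)} .
$$

For every Lipschitz, piecewise smooth $\chi$,

$$
\int w\,\chi(h)=\int\chi'(h)\,\Gamma_w . \tag{13}
$$

In particular, $\int\Gamma_w=\langle h,w\rangle$. We claim that

$$
\|\Gamma_w-\langle h,w\rangle\|\lesssim\|h\|_{\rm op}+1/d. \tag{14}
$$

Let $p(x)=\langle T_hx^{\otimes(\ell-1)},T_wx^{\otimes(j-1)}\rangle$. On the sphere,

$$
\langle\nabla_{\mathbb S}h,\nabla_{\mathbb S}w\rangle=\ell j\,(c_{\ell,d}c_{j,d}\,p-hw).
$$

By the product formula for Wiener chaos [11, 18], $p(G)$ is a sum of chaoses whose kernels are bounded multiples of the symmetrized contractions $T_h\otimes_rT_w$, for $1\le r\le j$. The term with $r=\ell$, if present, is constant. For $r<\ell$, we have $\|T_h\otimes_rT_w\|_F\le\|h\|_{\rm op}$. Thus $\operatorname{Var}p(G)\lesssim\|h\|_{\rm op}^2$.

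Conditioning on $|G|$ gives $\operatorname{Var}p(G)\ge d^{\ell+j-2}\operatorname{Var}_\sigma p$. Since $c_{\ell,d}c_{j,d}\asymp d^{(\ell+j)/2}$ and $\|hw\|\lesssim1$, this proves (14).

**A tail lower bound.** Let $\tau=(1-\delta)\sqrt{2L}$. The function $\Gamma_h$ is a nonnegative polynomial of degree at most $2\ell$ on the sphere. By (5) and (14), $\sigma(\Gamma_h<1-\delta)\le\theta^3$ for large $d$.

Put $\Phi(y)=\int h\mathbf 1\{h>y\}$ for $y\ge0$. Apply (13) with $w=h$ and $\chi(s)=\min\{(s-y)_+,\Delta\}$, where $\Delta>0$. This gives $\int\Gamma_h\mathbf 1\{y<h\le y+\Delta\}\le\Delta\Phi(y)$. Therefore

$$
\Phi(y)-\Phi(y+\Delta)\le(y+\Delta)\Big(\frac{\Delta\Phi(y)}{1-\delta}+\theta^3\Big).
$$

By (5) and Hölder's inequality, $\Phi(0)=\|h\|_1/2\ge c$. Iterating from $0$ to $\tau$ with $\Delta=\tau/\lceil L^2\rceil$ yields

$$
\Phi(\tau)\ge\exp\big(-(1-\delta+o(1))L\big).
$$

On the other hand, $\Phi(\tau)\le\|h\|_L\,\sigma(h>\tau)^{1-1/L}$ and $\|h\|_L\lesssim L^{\ell/2}$. Hence $\sigma(h>\tau)\ge\theta$ for large $d$. The same holds for $-h$.

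**The design.** Let $\chi(s)=\exp(L\min\{s-\tau,0\})$ and $\pi_\pm=\chi(\pm h)/\int\chi(\pm h)$. By the previous step, both densities are admissible.

On $\{\pm h\le\tau-2\}$, we have $\pi_\pm\le\theta$. Thus $\pm\int h\pi_\pm\ge\tau-3$. Together with (5) and (6), this shows that

$$
\mu:=\tfrac12\int h(\pi_+-\pi_-)\in[\tau-3,\ CL^{\ell/2}].
$$

Since $0\le\chi'\le L\chi$, (13) gives $|\int w\pi_\pm|\le L\int|\Gamma_w|\pi_\pm$. For $w\perp h$, this is at most $d^{o(1)}(\|h\|_{\rm op}+1/d)$, by (5), (6) and (14). Moreover, $\pi_+-\pi_-$ has mean zero. Therefore

$$
\big\|\tfrac12P_{\le\ell}(\pi_+-\pi_-)-\mu h\big\|\le d^{o(1)}\big(\|h\|_{\rm op}+1/d\big). \tag{15}
$$

Run the round with

$$
\pi=\frac{\pi_++\pi_-}2,\qquad g=\frac{\mu}{1+t\mu^2}\cdot\frac{\pi_+-\pi_-}{\pi_++\pi_-}.
$$

Then $Q\le t\mu^2/(1+t\mu^2)^2\le1$. By (11), up to errors of the size in (15), we have $h-\mathbb E\nu_\ell=h/(1+t\mu^2)$ and $\mathbb E\nu_{<\ell}=0$. Adding the variances from (11) gives

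$$
\mathbb E\|h-\nu_\ell\|^2\le(1+t\mu^2)^{-1}+o(1),
$$

as well as the claimed bound on $\nu_{<\ell}$.

It remains to bound $\mathbb E\|\nu_\ell-\mathbb E\nu_\ell\|_{\rm op}$. Let $X=\sum_{i\text{ kept}}\psi_i\otimes\psi_i$. By (5) and (6), $\|\mathbb EX\|\lesssim tL^\ell$, so the matrix Chernoff bound gives $\mathbb E\|X\|\le d^{o(1)}$. Since $|a_i|\le\mu/\sqrt D$, symmetrization and Lemma 3 yield

$$
\mathbb E\|\nu_\ell-\mathbb E\nu_\ell\|_{\rm op}\lesssim d^{(\ell-1)/2}\frac{\mu}{\sqrt D}\,\mathbb E\|X\|^{1/2}\le d^{-1/2+o(1)} . \qquad ∎
$$

## D Proofs of Main Theorems

Since $0\le\mathcal E_{n,N}(f)\le1$, events of vanishing probability contribute $o(1)$ to the risk. So do error terms that tend to zero in probability.

### D.1 Proof of Theorem 1

By enlarging $C$, we may assume that $\delta_n^2=n\Lambda^\ell/D$ is below a small constant. Then $n\le D$ and $\Lambda\lesssim d$. Lemma 4 gives $\|\hat f_\ell\|^2\ge|a|^2/2$ for all $n$-sparse $a$.

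By (5), $\max_i|f_\ell(x_i)|\lesssim\Lambda^{\ell/2}$ with probability at least $1-1/N$. Together with (8), this gives $|\langle f_{\ge\ell},\hat f\rangle|\le C\delta_n|a|$. Hence

$$
\|f-\hat f\|^2\ge\|f_{\ge\ell}\|^2-2C\delta_n|a|+\tfrac12|a|^2\ge\|f_{\ge\ell}\|^2-2C^2\delta_n^2 . \qquad ∎
$$

### D.2 Proof of Theorem 2

**The upper bound.** Use Appendix C with $K=1$. Take $g=u$ and $\pi$ from Lemma 1, applied to $h=f_\ell$. If $f_\ell=0$, skip the round. By (3) and (11), we have $Q\le1$, $\mathbb E\nu_\ell=f_\ell-u_\ell$ and $\mathbb E\nu_{<\ell}=0$. Therefore

$$
\mathbb E\|f_\ell-\nu_\ell\|^2\le\|u_\ell\|^2+Q=V_{t,\theta}(f_\ell),\qquad
\mathbb E\|\nu_{<\ell}\|^2\lesssim1/d. \tag{16}
$$

Since $n_0\ge\delta d^{\ell-1+\gamma}$, the last two terms of (12) tend to zero in probability. By Lemma 1,

$$
V_{t,\theta}(f_\ell)\le(1-2\delta+o(1))^{-1}V_{n/D,\theta}(f_\ell).
$$

Letting $\delta\downarrow0$ proves the first statement.

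**The lower bound.** It suffices to argue along subsequences. If $n\Lambda^\ell/D\to0$, the claim follows from Theorem 1 and (3). We may therefore assume $n\ge d^{\ell-o(1)}$.

Since $\|f_{>\ell}\|^2+V_{n/D,\theta}(f_\ell)\le1$, the claim is trivial unless $\varepsilon=\sqrt{n\Lambda/D}$ is below a small constant. Thus we may assume that Proposition 1 applies, with $\varepsilon_1:=C\varepsilon\le1/2$.

Let $u$ maximize (2) for $h=f_\ell$ and $t=n/D$, with $u=0$ if $f_\ell=0$. By (3), $\|u\|^2\le S_\theta(u)\le D/n=d^{o(1)}$. By (5), $\max_i|u(x_i)|\le d^{o(1)}$ with high probability. Take $W=\operatorname{span}\{f_\ell,u_\ell\}$.

*Step 1: the coefficients are of size $d^{o(1)}$.* Let $\hat f$ attain (1), with $n$-sparse coefficient vector $a$ and flat part $b$. It is an orthogonal projection of $f$, so $\|\hat f\|\le1$. Hence $\|\Psi a\|\le1$, and $\|\nu_{<\ell}\|\lesssim1/d$ by (7).

Proposition 1 gives $|b|\le2+2d^{-\kappa/10}|a|$. The vector $a-b$ is $Dd^{-2\kappa}$-sparse, so Lemma 4 gives

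$$
|a-b|\le2\|\Psi(a-b)\|\le2+2A|b|.
$$

These two inequalities imply $|a|\lesssim A=d^{o(1)}$. By Proposition 1 and (8),

$$
\operatorname{dist}(\Psi a,W)^2\ge(1-\varepsilon_1)^2|b|^2-o(1),\qquad
\|f_{>\ell}-\hat f_{>\ell}\|^2\ge\|f_{>\ell}\|^2-o(1). \tag{17}
$$

*Step 2: only the flat part correlates with $u$.* We have

$$
\langle\Psi a,u_\ell\rangle=D^{-1/2}\sum_ia_iu(x_i)-\langle\nu_{<\ell},u\rangle .
$$

The last term is $o(1)$. The entries of $a-b$ contribute at most $|a|\,d^{-\kappa}\max_i|u(x_i)|=o(1)$. With $U=\max_{|I|\le n}\sum_{i\in I}u(x_i)^2$, it follows that

$$
\langle\Psi a,u_\ell\rangle\le|b|\sqrt{U/D}+o(1).
$$

*Step 3: duality.* Split $f_\ell-\Psi a$ along $W$ and $W^\perp$. Since $f_\ell,u_\ell\in W$,

$$
\begin{aligned}
\|f_\ell-\Psi a\|^2
&\ge2\langle f_\ell-\Psi a,u_\ell\rangle-\|u_\ell\|^2+\operatorname{dist}(\Psi a,W)^2\\
&\ge2\langle f_\ell,u\rangle-\|u_\ell\|^2-2|b|\sqrt{U/D}+(1-\varepsilon_1)^2|b|^2-o(1)\\
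&\ge2\langle f_\ell,u\rangle-\|u_\ell\|^2-(1-\varepsilon_1)^{-2}U/D-o(1).
\end{aligned}
$$

Let $y$ be the $(1-\theta)$-quantile of $u^2$. Then $U\le ny+\sum_{i=1}^N(u(x_i)^2-y)_+$, and the right side has expectation $nS_\theta(u)$. Add the second bound in (17), take expectations, and use $(n/D)S_\theta(u)\le1$. This gives

$$
\mathcal R_{n,N}(f)\ge\|f_{>\ell}\|^2+V_{n/D,\theta}(f_\ell)-C\varepsilon_1-o(1).
$$

Since $\Lambda\asymp L$, the proof is complete. ∎

### D.3 Proof of Theorem 3

Use Appendix C with $K$ rounds, so that $tL\to(1-2\delta)\alpha/K$. Let $h^{(0)}=f_\ell$, and let $h^{(p)}$ be the degree-$\ell$ residual after round $p$. Here $D/n_0=d^{o(1)}$.

**Arbitrary targets.** In round $p$, use the design of Lemma 1 for $h^{(p-1)}$. As in (16), Lemma 2 gives

$$
\mathbb E\|h^{(p)}\|^2\le\frac{\mathbb E\|h^{(p-1)}\|^2}{1+ctL}.
$$

Each round has $\mathbb EQ\le1$, and its low-degree harmonics have conditional mean zero. By (11), the last two terms of (12) tend to zero in probability. Letting $d\to\infty$, then $\delta\downarrow0$, and then $K\to\infty$ proves the first statement.

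**Random targets: the upper bound.** Lemma 3 gives $\mathbb E\|f\|_{\rm op}\lesssim d^{-1/2}$. Stop the procedure if the current residual $h$ satisfies $\|h\|\le1/L$ or $\|h\|_{\rm op}>d^{-1/3}$. Otherwise, apply Lemma 7 to $h/\|h\|$ and multiply the coefficients by $\|h\|$.

Since $K$ is fixed, induction gives

$$
\mathbb E\|h^{(p)}\|^2\le1+o(1),\qquad\mathbb E\|h^{(p)}\|_{\rm op}\le d^{-1/2+o(1)}\qquad(p\le K).
$$

The total low-degree contribution also has expected norm at most $d^{-1/2+o(1)}$. Together with (11), this shows that the last two terms of (12) tend to zero in probability.

By Markov's inequality, the second stopping condition occurs with probability $o(1)$. The first leaves a residual of norm $o(1)$. Therefore

$$
\limsup_{d\to\infty}\mathbb E\,\mathcal E_{n,N}(f)\le\Big(1+\frac{2(1-\delta)^2(1-2\delta)\alpha}K\Big)^{-K}.
$$

Letting $\delta\downarrow0$ and $K\to\infty$ gives the upper bound $e^{-2\alpha}$.

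**Random targets: the lower bound.** Condition on the pool and fix $I$ with $|I|=n$. The error on $I$ is at least the squared distance from $f$ to an $n$-dimensional subspace of $\mathcal Y_\ell$ containing $\{\psi_i\}_{i\in I}$. This squared distance has the $\mathrm{Beta}(\frac{D-n}2,\frac n2)$ law. For fixed $r\in(0,1)$, the probability that it is at most $r$ is bounded by

$$
\frac{r^{(D-n)/2}}{\frac{D-n}2\,\mathrm B\big(\frac{D-n}2,\frac n2\big)}=\exp\Big(\frac D2\log r+o(D)\Big),
$$

where we used $n=o(D)$ and Stirling's formula.

There are at most $e^{n(L+1)}=e^{\alpha D+o(D)}$ subsets. Hence $\mathbb P(\mathcal E_{n,N}(f)\le r)\to0$ for every $r<e^{-2\alpha}$. Combined with the upper bound on the expectation, this gives convergence in probability. ∎

## E Proofs of the Remaining Statements

### E.1 Proof of Lemma 1

The objective in (2) is concave and continuous. It tends to $-\infty$ at infinity because $S_\theta(u)\ge\|u\|^2$, so a maximizer exists. Small multiples of $h$ give a positive value, so the maximizer $u$ is not constant.

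The level sets of $u^2$ are then null, and the stated $\pi$ is the unique maximizer in the definition of $S_\theta(u)$. By Danskin's theorem, $S_\theta$ is differentiable at $u$, with gradient $2P_{\le\ell}(u\pi)$. Stationarity gives the first identity in (3), and pairing that identity with $u$ gives the second. Dropping the last term of (2) shows that $V_{t,\theta}(h)\le\|h\|^2$.

Finally, for $t'\ge t$, inserting $(t/t')u$ into (2) gives $V_{t',\theta}(h)\ge(t/t')V_{t,\theta}(h)$. ∎

### E.2 Proof of Lemma 2

The upper bound follows from (4) and (6) with $v=0$.

For the lower bound, let $u=w+v$. The Poisson integral is a contraction on $L^q(\sigma)$, so $\|\sum_jr^ju_j\|_q\le\|u\|_q$ for $r\in[0,1]$. Interpolating at $\ell+1$ fixed values of $r$ gives $\|u_j\|_q\lesssim\|u\|_q$ for every $j$. By (4), it follows that $\|u\|_{2q}\lesssim\|u\|_q$ for $2\le q\le d$.

The Paley–Zygmund inequality, applied to $|u|^q$, now gives

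$$
\sigma\big(|u|\ge\|u\|_q/2\big)\ge e^{-C_3q}
$$

for some $C_3\ge1$. With $q=L/C_3$, we obtain $S_\theta(u)\ge\|u\|_q^2/4\gtrsim\|w\|_q^2$. The lower bound follows from (4).

The one-block partition gives $S_\theta(u)\ge cL\|u_\ell\|^2$. Substituting this into (2) proves the last assertion. ∎

### E.3 Proof of Corollary 1

By concavity, we may average $u$ in (2) over the rotations fixing $e$. Thus $u=p(s)$ for a polynomial $p$ of degree at most $\ell$, where $s=\langle e,x\rangle\sqrt{d/(2L)}$. In particular, $u_\ell$ is a multiple of $f$.

We claim that, uniformly in $p$, if $L\to\infty$ and $L=o(d)$, then

$$
S_\theta(p(s))=(1+o(1))\max_{[-1,1]}p^2 . \tag{18}
$$

Normalize the maximum to one and fix a small $\eta>0$. The variable $\sqrt d\langle e,x\rangle$ has density proportional to $(1-z^2/d)^{(d-3)/2}$.

By Markov's polynomial inequality, $|p|\ge1-C\eta$ on some interval of length $\eta$ in $[-1+\eta,1-\eta]$. The variable $s$ lies in that interval with probability at least $\exp(-(1-\eta)^2L-o(L))\ge\theta$. This gives the lower bound in (18).

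Conversely, $|p|\le1+C\eta$ on $[-1-\eta,1+\eta]$, and $|p(s)|\le C|s|^\ell$ outside it. The density formula gives $\theta^{-1}\mathbb E[s^{2\ell}\mathbf 1\{|s|>1+\eta\}]\to0$. This proves (18).

As a polynomial in $s$, the target has leading coefficient $\pm(1+o(1))(2L)^{\ell/2}/\sqrt{\ell!}$. By Chebyshev's theorem, the smallest sup norm on $[-1,1]$ of a monic polynomial of degree $\ell$ is $2^{1-\ell}$. Optimizing first over the lower-degree part of $u$ and then over the multiple of $f$ gives

$$
V_{n/D,\theta}(f)=\Big(1+(1+o(1))\frac nD\frac{(2L)^\ell}{4^{\ell-1}\ell!}\Big)^{-1}
=\frac{1+o(1)}{1+4n(L/2d)^\ell}.
$$

Suppose $\Lambda=d^{o(1)}$. Along subsequences on which $nL^\ell/D$ is bounded, $nL/D\to0$, so the two parts of Theorem 2 match. If $nL^\ell/D\to\infty$, the first part alone shows that the risk tends to zero. This proves the first statement. For $N=\lceil\exp(d^a)\rceil$, use Theorem 1, the first part of Theorem 2, and monotonicity of the risk in $n$. ∎

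For Remark 2, uniqueness in Chebyshev's theorem shows that the normalized optimizer converges, up to sign, to the Chebyshev polynomial. The proof of (18) places all but $o(1)$ of the mass of $\pi$ in $\{|s|\le1+\eta,\ |p|\ge1-C\eta\}$, which shrinks to the nodes as $\eta\downarrow0$. By (3), $\int u\pi=0$, so each sign of $u$ receives asymptotically half of this mass.

### E.4 Proof of Corollary 2

The target is multilinear and homogeneous, so it lies in $\mathcal Y_\ell$. Normalize $q$ so that $\|T_q\|_F=1$. Then $T_f$ is a constant multiple, depending only on $\ell$ and $m$, of the symmetrization of $e_1\otimes\dots\otimes e_{m-1}\otimes T_q$.

For $w\in\mathcal Y_\ell$, it follows that $|\langle f,w\rangle|\lesssim\|T_w\|_{\mathcal J}$ for a partition with $m$ blocks. Lemma 2 gives $S_\theta(u)\gtrsim L^m\langle f,u\rangle^2$, and hence

$$
V_{n/D,\theta}(f)\le(1+cnL^m/D)^{-1}.
$$

For the reverse bound, note that each proper matricization of $T_q$ is block diagonal with $\asymp d$ identical blocks. It therefore has norm $O(d^{-1/2})$. By Theorem A, each of the $m$ factors $G_1,\dots,G_{m-1},\langle T_q,G^{\otimes(\ell-m+1)}\rangle$ has $L$-th moment norm $O(\sqrt L)$. These factors are independent, so the comparison used for (4) gives $\|f\|_L\lesssim L^{m/2}$. Taking $u$ proportional to $f$ in (2) and using (6), we obtain

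$$
V_{n/D,\theta}(f)\ge(1+CnL^m/D)^{-1}.
$$

Theorem 2 completes the proof. ∎
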